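\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Optimal Rates and the Cost of Computation in Automatic Debiasing for Continuous Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of a point on the average dose-response function with $p\ge n$ covariates, $\log p=n^{o(1)}$, and no sparsity assumption. Near the target dose, the outcome regression and the inverse generalized propensity score are uniformly bounded, have smoothness $a\ge1$ in the dose, and are linear in a dictionary of interactions of order at most $k$. The covariate distribution is unknown, subject to eigenvalue and moment conditions. A polynomial-time Lasso version of automatic debiasing attains the rate exponent $\min\{\frac a{2a+1},\frac1{k+1}\}$, while the minimax exponent is $\min\{\frac a{2a+1},\frac2{k+3},\frac1k\}$. We connect the two with estimators that run in time $\exp(O(B\log^3p))$ and reduce the Lasso error term to $(nB^{(k-1)/2})^{-1/(k+1)}$, up to logarithms, until the minimax rate is reached. Over that range, the same term is a lower bound for every procedure that learns by statistical queries and then reports a U-statistic of order $B$. In this class of procedures, corrections of order $n^{o(1)}$ cannot improve the exponent of automatic debiasing.
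\end{abstract}

\section{Introduction}

This paper asks how accurately the effect of a continuous treatment can be estimated with many covariates, and how much computation that accuracy takes. Hours of training, commuting time and distance to a public service are typical treatments of this kind. Our target is the mean outcome when the whole population receives a given dose.

\citet{klosin} brought the automatic debiased machine learning (Auto-DML) method of \citet{cns} to this problem. One chooses a dictionary, such as all polynomials of degree five in the covariates. A kernel-localized Lasso fits the multiplicative inverse of the generalized propensity score (MIGPS) directly, and the fit enters a doubly robust moment. The guarantee rests on a sparsity or $\ell_1$ condition for the MIGPS and on an assumed rate for the regression. A researcher chooses the dictionary and can argue for overlap, but seldom knows whether those further conditions hold. What can be learned without them? Does any other method do better?

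We answer both questions when the dictionary consists of interactions of order at most $k$ and is correctly specified. We assume bounded outcomes, overlap at every covariate value, smoothness $a\ge1$ in the dose, and eigenvalue and moment conditions on an otherwise unknown covariate distribution. For each integer $B\ge1$ we construct an estimator whose root mean square error (RMSE) is, up to logarithmic factors, at most
\begin{equation}\label{eq:rate}
\underbrace{n^{-\frac a{2a+1}}}_{\text{smoothing}}
+\underbrace{\big(nB^{\frac{k-1}2}\big)^{-\frac1{k+1}}}_{\text{computation}}
+\underbrace{n^{-\frac2{k+3}}}_{\text{finding the confounders}}
+\underbrace{n^{-\frac1k}}_{\text{unknown covariate law}} .
\end{equation}
For $B=1$ it is a polynomial-time Auto-DML estimator. In general it runs in time $\exp(O(B\log^3p))$.

Each term has a matching lower bound. No estimator improves the exponent of the first, third or fourth term, so these three give the minimax exponent. Whenever the second term dominates, it is unavoidable for procedures that fit nuisance functions through statistical queries and then report an arbitrary U-statistic of order $B$. This class contains all polynomials of degree $B$ in bounded transformations of single observations. Such polynomials are a standard proxy for algorithms with running time about $e^B$ \citep{kwb}. Our bound for the class is unconditional, but it is not a lower bound on the running time of arbitrary algorithms.

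Take pairwise interactions and the usual smoothness $a=2$. The rate $n^{-2/5}$ of a randomized experiment is then attainable, up to logarithms. Auto-DML attains $n^{-1/3}$, and no procedure of order $n^{o(1)}$ in the class above has a better exponent.

The reason is that a bounded function with low-order interactions depends mostly on a few covariates. This gives the Lasso enough sparsity to work with. It also forces the many small coefficients that the Lasso misses to cluster on a common set of covariates. Together they are detectable, and our estimator detects them by searching over groups of about $B$ covariates. For $k\ge4$ a further barrier appears. Once the relevant interactions outnumber the observations, their contribution to confounding cannot be separated from dependence among the covariates.

Doubly robust dose-response estimators are due to \citet{kmms} and \citet{cl}. \citet{bk} improve on them in H\"older models, using the higher-order influence functions of \citet{robins}. The product rate of debiased learning is optimal in certain black-box models \citep{bkw}, and can be improved when more is known about the learner \citep{gu}. The closest minimax result is that of \citet{bcnz}. For a partially linear coefficient with approximate sparsity index $\xi\le1/2$, they prove the lower bound $(\log p/n)^{2\xi/(2\xi+1)}$. Our model implies $\xi=1/(2k)$, for which their exponent is $1/(k+1)$. Thus the sparsity index predicts the computational limit in our model, but need not predict the statistical one. That overlap is restrictive in high dimensions was stressed by \citet{damour}.

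We borrow several ideas. The structure of bounded polynomials goes back to \citet{bh} and \citet{dfko}, and was applied to learning by \citet{ei} and \citet{eis}. Our Lemma \ref{lem:junta} is of this known type. Using two independent undersmoothed fits follows \citet{nr}. The trade-off with running time parallels that of \citet{dkwb} for sparse principal components. The moment matching behind the last term in \eqref{eq:rate} adapts an idea from signal-strength estimation in linear regression with unknown covariance \citep{vg,kv}.

Sections \ref{sec:setup} and \ref{sec:id} describe the parameter and its identification. Section \ref{sec:learn} defines the estimators. Section \ref{sec:normal} gives their rates and limit distribution, and Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:num} works out examples and Section \ref{sec:conc} concludes. All proofs are in the appendices.

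\section{Setup}\label{sec:setup}

\subsection{Notation}

The data are $n$ independent copies of $W=(X,T,Y)$, with covariates $X\in\cX^p$, dose $T\in\mathbb R$ and outcome $Y\in[-1,1]$. Throughout, $p\ge n$ and $\Lambda:=\log p=n^{o(1)}$, and statements hold for all large $n$.

Fix a probability measure $\nu$ on $\cX$ and bounded functions $e_1,\dots,e_d$ such that $1,e_1,\dots,e_d$ are orthonormal in $L_2(\nu)$. Fix $k\ge1$. The dictionary $b(x)$ is a vector of distinct products $\prod_{i\in A}e_{l_i}(x_i)$ with $|A|\le k$. We call $A$ the support of the term. The dictionary must include the constant and every
\[
\chi_A(x)=\prod_{i\in A}e_1(x_i),\qquad |A|=k .
\]
Polynomials of degree at most $k$ on $[-1,1]^p$, written in the Legendre basis, are one example. Interactions of binary covariates are another.

Let $\cV$ be the span of $b$ and let $\mu=\nu^{\otimes p}$. The measure $\mu$ fixes the basis, and need not be the law of $X$. For $v=b'\theta$ put $\|v\|=|\theta|_2=\|v\|_{L_2(\mu)}$. We write $\|v\|_\infty$ for the supremum over $\cX^p$ and $\|v\|_{P,q}=(\E|v(X)|^q)^{1/q}$. For matrices, $\|\cdot\|$ is the operator norm. The projection onto a set $\cC$ of dictionary coordinates is $\Pi_\cC$.

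Constants $c,C>0$ may depend on $k$, on $\nu$ and the $e_l$, and on the quantities $a$, $M$, $K$ introduced below. The notation $x\lessapprox y$ means $x\le\Lambda^Cy$.

\subsection{Parameter of Interest}

We place the target dose at $0$. Suppose that on the window $[-1,1]$ the dose has conditional density $f(s|x)$. The two nuisance functions are the regression and the MIGPS,
\[
\gamma_0(s,x)=\E[Y\mid T=s,X=x],\qquad \alpha_0(s,x)=1/f(s|x).
\]
Write $\gamma_*=\gamma_0(0,\cdot)$ and $\alpha_*=\alpha_0(0,\cdot)$. The parameter is $\beta=\E[\gamma_*(X)]$.

\paragraph{Example}
Take a law $P^\circ$ on $\cX^p$ and $v\in\cV$ with $\|v\|_\infty\le1/2$. Let $P[P^\circ,v]$ be the law of $W$ whose density relative to $P^\circ\otimes\mathrm{Unif}[-2,2]\otimes\mathrm{Unif}\{\pm1\}$ is proportional to $1+yv(x)$ for $|s|\le1$ and to $1+v(x)$ for $|s|>1$. Its covariate law is proportional to $(2+v)P^\circ$. On the window,
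\begin{equation}\label{eq:example}
\alpha_0=4+2v,\qquad \gamma_0=v,\qquad
\beta=\frac{\int(2v+v^2)\,dP^\circ}{\int(2+v)\,dP^\circ}.
\end{equation}
If $P^\circ=\mu$ and $\int v\,d\mu=0$, units with a dose near $0$ have mean outcome $0$, whereas $\beta=\|v\|^2/2$. The difference is due to confounding.

\section{Identification}\label{sec:id}

Let $Y(s)$ be the potential outcome at dose $s$. Fix a constant $M$ larger than a threshold that depends only on $k$, $\nu$ and the $e_l$.

\begin{assumption}[Identification]\label{as:id}
For all $|s|\le1$:
\begin{enumerate}
\item $Y(s)$ is independent of $T$ given $X$, and $Y=Y(s)$ when $T=s$;
\item $1/M\le f(s|x)\le M$ for every $x\in\cX^p$.
\end{enumerate}
\end{assumption}

The first part allows us to take $\gamma_0(s,x)=\E[Y(s)\mid X=x]$, so that $\beta=\E[Y(0)]$. It plays no other role. The second part is overlap. We require it on the whole product space $\cX^p$, and this is what takes the place of sparsity.

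\section{Learning Problem}\label{sec:learn}

\subsection{Debiased Moment}

Fix $a\ge1$. Let $K$ be a bounded kernel supported on $[-1,1]$ with $\int K=1$ and $\int u^lK(u)\,du=0$ for integers $1\le l<a$. For $0<h\le1$ put $K_h(s)=K(s/h)/h$. We use the moment of \citet{cl} and \citet{klosin},
\[
\psi(W;\alpha,\gamma)=\gamma(X)+K_h(T)\alpha(X)\{Y-\gamma(X)\}.
\]
Apart from smoothing, its bias is $-\langle\alpha-\alpha_*,\gamma-\gamma_*\rangle_f$, where $\langle v,w\rangle_f=\E[f(0|X)v(X)w(X)]$. The Lasso makes each of the two errors small. The search below accepts larger errors, but makes them nearly orthogonal.

\subsection{Estimation}

The estimator uses $k$, $a$, $M$ and an integer budget $B\ge1$. Define
\begin{equation}\label{eq:delta}
\delta_B=\max\Big\{\big(nB^{(k-1)/2}\big)^{-1/(k+1)},\ n^{-2/(k+3)},\ n^{-1/k}\Big\}.
\end{equation}
If $B=1$ or $k=1$, then $\delta_B=n^{-1/(k+1)}$ and Stage 1b below is skipped.

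Split the data into two halves. Stage 1 is run on one half and Stage 2 on the other, and then the roles are exchanged. The training half is cut into batches of size $m=\lfloor n/\Lambda^6\rfloor$. Every step uses a new batch, and fewer than $\Lambda^5$ batches are needed. Put $R=\lceil\Lambda^2\rceil$.

\paragraph{Stage 1a: Lasso on shrinking windows}
A fit on a narrow window uses few observations. We therefore start with a wide window and fit only corrections on narrower ones. Let
\[
g_0=\tfrac12,\qquad g_j=\max\{g_{j-1}^2,n^{-1/4}\},
\]
and stop at the first level $j^*$ with $g_{j^*}=n^{-1/4}$. Then $j^*\le\log_2\log_2n$. Put $w_j(s)=1\{|s|\le g_j\}/(2g_j)$ and $\av_jF(x)=\int w_j(s)F(s,x)\,ds$.

Let $c_0=1$ and $c_l(u)=\sqrt2\cos(l\pi(u+1)/2)$ for $l\ge1$. The dictionary at level $j$ is $b_j(s,x)=(c_l(s/g_j)b(x))_{0\le l\le n}$. For each nuisance function we fit $F_\theta=o_j+b_j'\theta$. The offset is $o_0=0$ and $o_j=\av_{j-1}\hat F_{j-1}$, where $\hat F_{j-1}$ is the preceding fit. The scores for $\gamma_0$ and $\alpha_0$ are, respectively,
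\begin{equation}\label{eq:scores}
w_j(T)b_j(T,X)\{Y-F_\theta(T,X)\},\qquad
\av_jb_j(X)-w_j(T)b_j(T,X)F_\theta(T,X).
\end{equation}
The second score is the balancing moment of Auto-DML. It requires no density estimate.

Starting from $\theta=0$, take $R$ proximal gradient steps for the Lasso,
\[
\theta\leftarrow\mathcal S_{\lambda_j}(\theta+M^{-2}\hat s),\qquad \lambda_j=\Lambda^5(ng_j)^{-1/2}.
\]
Here $\mathcal S_\lambda$ is coordinatewise soft thresholding, and $\hat s$ is the coordinatewise median of the score means over $R$ equal blocks of a new batch. Call the resulting fits $\hat\alpha_j$ and $\hat\gamma_j$. If Stage 1b is skipped, return $\hat\alpha=\av_{j^*}\hat\alpha_{j^*}$ and $\hat\gamma=\av_{j^*}\hat\gamma_{j^*}$.

\paragraph{Stage 1b: Search}
Let $\check\alpha_j,\check\gamma_j$ be the fits truncated to $[-M,M]$. Attach to each observation independent doses $T_j'\sim\mathrm{Unif}[-g_j,g_j]$, and form the pseudo-outcomes
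\begin{align*}
Z_j^\gamma&=\check\gamma_j(T_j',X)+w_j(T)\check\alpha_j(T,X)\{Y-\check\gamma_j(T,X)\},\\
Z_j^\alpha&=2\check\alpha_j(T_j',X)-w_j(T)\check\alpha_j(T,X)^2,
\end{align*}
with $Z_{-1}^\gamma=Z_{-1}^\alpha=0$. For a sufficiently large constant $C_0$, set
\[
J=\big\lfloor\min\{1/\delta_B,\ n^{1/k}\Lambda^{-C_0}\}\big\rfloor,\qquad
J_j=\lceil g_jJ\rceil,\qquad B_j=\min\{B,J_j\}.
\]

For each nuisance function and each level we regress $Z=Z_j-Z_{j-1}$ on selected dictionary terms. Let $[\,\cdot\,]$ denote truncation to $[-\Lambda^k,\Lambda^k]$. Let $\hat u(\vartheta)$ be the mean of $b(X)\{Z-[b(X)'\vartheta]\}$ on a new batch. Given a set $\cC$ of terms, the routine $\mathrm{Fit}(\cC)$ computes
\[
\vartheta_0=0,\qquad \vartheta_{r+1}=\vartheta_r+M^{-1}\Pi_\cC\hat u(\vartheta_r),\qquad 0\le r<R,
\]
and returns $\hat\vartheta=\vartheta_R$ and $\hat u=\hat u(\vartheta_R)$. The terms are selected as follows.
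\begin{enumerate}
\item[i] Give each covariate one of $\lceil J_j/B_j\rceil$ colors, independently and uniformly. Partition the dictionary into \emph{cells} according to the set of colors in the support of a term. A \emph{candidate} consists of the terms of one cell that are supported in a given set of at most $kB_j\Lambda^2$ covariates.
\item[ii] Start from $\cC=\emptyset$ and repeat the following $R$ times. Run $\mathrm{Fit}(\cC)$ twice to obtain $\hat u^{(1)}$ and $\hat u^{(2)}$. In each cell, find the candidate $\cR$ that maximizes $\langle\Pi_\cR\hat u^{(1)},\hat u^{(2)}\rangle$. Add all these candidates to $\cC$.
\item[iii] Run $\mathrm{Fit}(\cC)$ once more and call its coefficient vector $\hat\vartheta_j$.
\end{enumerate}
Return $\sum_{j\le j^*}b'\hat\vartheta_j$ as $\hat\alpha$ or $\hat\gamma$. Step i is a form of color coding \citep{ayz}, and step ii is a grouped form of fully corrective greedy selection \citep{ssz}.

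\paragraph{Stage 2}
Let $\hat\psi_i=\psi(W_i;\hat\alpha,\hat\gamma)$, with the fits taken from the half that does not contain $i$. Report
\[
\hat\beta_B=\frac1n\sum_{i=1}^n\hat\psi_i,\qquad
\hat V=\frac hn\sum_{i=1}^n(\hat\psi_i-\hat\beta_B)^2 .
\]
Stages 1a and 2 take a number of operations polynomial in $p$. Stage 1b examines at most $\exp(CB\Lambda^3)$ candidates, and its running time has a bound of the same form.

\section{Asymptotic Normality}\label{sec:normal}

\subsection{Stage 1}

\begin{assumption}[Dictionary]\label{as:dict}
For every $|s|\le1$, the functions $\alpha_0(s,\cdot)$ and $\gamma_0(s,\cdot)$ belong to $\cV$, and $\|\gamma_0(s,\cdot)\|_\infty\le1$.
\end{assumption}

\begin{assumption}[Smoothness in the dose]\label{as:smooth}
For every $x$, the functions $\alpha_0(\cdot,x)$ and $\gamma_0(\cdot,x)$ on $[-1,1]$ have derivatives up to order $\lceil a\rceil-1$ bounded by $M$. The last of these is H\"older with exponent $a-\lceil a\rceil+1$ and constant $M$.
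\end{assumption}

\begin{assumption}[Covariates]\label{as:design}
The eigenvalues of $G=\E[b(X)b(X)']$ lie in $[1/M,M]$, and $\|v\|_{P,q}\le Mq^{k/2}\|v\|$ for all $v\in\cV$ and $q\ge2$.
\end{assumption}

Let $\cP$ be the set of laws satisfying Assumptions \ref{as:id}--\ref{as:design}. Every dictionary coefficient may be nonzero, and nothing is assumed about doses outside the window. Assumption \ref{as:design} strengthens the usual eigenvalue conditions for the Lasso. It holds for large $M$ if the density of $X$ relative to $\mu$ is bounded above and below. It permits dependence among the covariates, but limits its total amount.

The first lemma shows that boundedness supplies sparsity.

\begin{lemma}[Bounded functions use few covariates]\label{lem:junta}
Let $v=b'\theta\in\cV$. For every integer $J\ge1$ there is a set $S$ of at most $J$ covariates such that the part $v_S$ of $v$ supported in $S$ satisfies $\|v-v_S\|^2\le C\|v\|_\infty^2/J$. For every $\lambda>0$,
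\[
\sum_i\min(\theta_i^2,\lambda^2)\le C\|v\|_\infty^{2k/(k+1)}\lambda^{2/(k+1)} .
\]
\end{lemma}

Since $v_S$ has $O(J^k)$ terms, this is approximate sparsity with index $1/(2k)$. In the next lemma, $\|F\|_j^2=\int w_j(s)\|F(s,\cdot)\|^2ds$.

\begin{lemma}[Lasso]\label{lem:lasso}
Uniformly over $\cP$, with probability at least $1-n^{-3}$,
\[
\max_{j\le j^*}\big\{\|\hat\alpha_j-\alpha_0\|_j^2+\|\hat\gamma_j-\gamma_0\|_j^2\big\}
+\|\av_{j^*}\hat\alpha_{j^*}-\alpha_*\|^2+\|\av_{j^*}\hat\gamma_{j^*}-\gamma_*\|^2
\lessapprox n^{-1/(k+1)} .
\]
\end{lemma}

\begin{lemma}[Search]\label{lem:search}
Uniformly over $\cP$ and $B\ge1$, with probability at least $1-n^{-2}$ the output of Stage 1 satisfies
\[
\|\hat\alpha-\alpha_*\|+\|\hat\gamma-\gamma_*\|\le1/\Lambda,\qquad
|\langle\hat\alpha-\alpha_*,\hat\gamma-\gamma_*\rangle_f|\lessapprox\delta_B .
\]
\end{lemma}

The three lemmas are proved in Appendix \ref{app:stage1}.

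\subsection{Stage 2}

Let $\tilde\beta=n^{-1}\sum_i\psi(W_i;\alpha_*,\gamma_*)$ be the estimator that knows both nuisance functions.

\begin{theorem}[Asymptotic linearity and risk]\label{thm:upper}
For every law in $\cP$, every $B\ge1$ and every $0<h\le1$, there is an event $\cE$ of probability at least $1-1/n$ such that
\[
\E\big[(\hat\beta_B-\tilde\beta)^21_\cE\big]^{1/2}\le\Lambda^C\delta_B+\frac C\Lambda\Big(h^a+\frac1{\sqrt{nh}}\Big).
\]
With $h=n^{-1/(2a+1)}$, the estimator $\hat\beta_B$ truncated to $[-1,1]$ has RMSE at most $Cn^{-a/(2a+1)}+\Lambda^C\delta_B$, uniformly over $\cP$.
\end{theorem}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Consider a sequence of laws in $\cP$ for which $V_n=h\Var\psi(W;\alpha_*,\gamma_*)$ is bounded away from zero. Suppose $nh\to\infty$, $nh^{2a+1}\to0$, and $\sqrt{nh}\,\delta_B\le n^{-\kappa}$ for some $\kappa>0$. Then $\hat V/V_n\to1$ in probability and
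\[
\sqrt{nh/\hat V}\,(\hat\beta_B-\beta)\xrightarrow{d}N(0,1).
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:normal}.

\section{Lower Bounds}\label{sec:lower}

A \emph{procedure of order $B$} has two stages and may be randomized.
\begin{enumerate}
\item It fixes any integer $L\ge3$ and makes at most $L$ adaptive queries. A query is a bounded function $\phi(W)$. The answer may be any number within $\{\Var(\phi)\log L/n\}^{1/2}$ of $\E\phi$.
\item From the answers it chooses bounded functions $U_I$ and reports
\[
U=\sum_{I\subseteq\{1,\dots,n\},\,|I|\le B}U_I\big((W_i)_{i\in I}\big).
\]
\end{enumerate}
Its risk is the largest RMSE over $\cP$ and over admissible rules for answering the queries. These rules do not see the sample.

The first stage is a statistical query algorithm \citep{feldman}. Its tolerance is the usual order of accuracy for $L$ means estimated from $n$ observations. The second stage has samplewise degree at most $B$ in the sense of \citet{bbhls}. The class covers debiased estimators and their influence function corrections up to order $B$, whenever the first-stage fits are computed through such queries. Every bounded estimator is a procedure of order $n$ that makes no queries.

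\begin{theorem}[Procedures of order $B$]\label{thm:order}
For every integer $B\ge1$, every procedure of order $B$ has risk at least
\[
c\max\Big\{n^{-a/(2a+1)},\ \big(nB^{(k-1)/2}\big)^{-1/(k+1)},\ n^{-2/(k+3)}\Big\}.
\]
\end{theorem}

\begin{theorem}[Unknown covariate law]\label{thm:design}
Let $k\ge2$. For every $\kappa\in(0,1)$ there is $c_\kappa>0$ such that, for all large $n$, every estimator has worst-case RMSE over $\cP$ at least $c_\kappa n^{-(1+\kappa)/k}$. The constant $M$ defining $\cP$ does not depend on $\kappa$.
\end{theorem}

\begin{corollary}[Optimal exponents]\label{cor:main}
Under Assumptions \ref{as:id}--\ref{as:design}, with $p\ge n$ and $\log p=n^{o(1)}$:
\begin{enumerate}
\item The minimax RMSE is $n^{-r_*+o(1)}$, where $r_*=\min\{\frac a{2a+1},\frac2{k+3},\frac1k\}$.
\item For every sequence $B=n^{o(1)}$, the smallest risk among procedures of order $B$ is $n^{-r_1+o(1)}$, where $r_1=\min\{\frac a{2a+1},\frac1{k+1}\}$. Stage 1a run on query answers, followed by the debiased average, is a procedure of order one that attains it.
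\end{enumerate}
\end{corollary}

The proofs are in Appendix \ref{app:rates}. For larger $B$ our two bounds use different measures of cost: the upper bound counts operations and the lower bound counts order. We do not claim that $\hat\beta_B$ is itself a procedure of order $B$.

\section{Numerical examples}\label{sec:num}

Table \ref{tab:exp} evaluates the exponents at $a=2$. The last row gives the smallest $\tau$ for which the budget $B=n^\tau$ brings \eqref{eq:rate} down to the minimax rate. The entries are exact values, not simulation results.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline
Interaction order $k$ & 1 & 2 & 3 & 4 & 5\\
\hline
Auto-DML exponent $r_1$ & 2/5 & 1/3 & 1/4 & 1/5 & 1/6\\
Minimax exponent $r_*$ & 2/5 & 2/5 & 1/3 & 1/4 & 1/5\\
Budget exponent $\tau$ & 0 & 2/5 & 1/3 & 1/6 & 1/10\\
\hline
\end{tabular}
\caption{Rate exponents for smoothness $a=2$.}\label{tab:exp}
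\end{table}

For general $a\ge1$, the minimax exponent equals the experimental exponent $a/(2a+1)$ exactly when $a(k-1)\le2$. Procedures of order $n^{o(1)}$ reach it exactly when $a(k-1)\le1$.

As an example between these thresholds, take $k=2$ and $a=3/2$. Procedures of order $n^{o(1)}$ have risk at least $n^{-1/3-o(1)}$. With $B=n^\tau$ and $\tau>1/4$, Theorem \ref{thm:clt} gives confidence intervals of length $n^{-3/8+o(1)}$.

\section{Conclusion}\label{sec:conc}

For a correctly specified and well-conditioned interaction dictionary, overlap and bounded outcomes give automatic debiasing an explicit rate. Its exponent is optimal among query-based procedures of subpolynomial order. A more expensive search improves the exponent whenever $a(k-1)>1$, and reaches the minimax exponent without knowledge of the covariate law.

Three questions remain. The first is whether the computational bound can be derived for all polynomial-time algorithms from a standard hardness assumption. The second is how the rates change under stronger dependence than Assumption \ref{as:design} allows. The third is practical tuning, since our logarithmic factors were chosen to keep the proofs short.

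\appendix

\section{Stage 1}\label{app:stage1}

We use two published inequalities in this appendix.

\emph{Hypercontractivity} \citep[Chapter 10]{od}. For $v\in\cV$ and $q\ge2$,
\begin{equation}\label{eq:hyper}
\|v\|_{L_q(\mu)}\le Cq^{k/2}\|v\|.
\end{equation}
Indeed, each centered function in the span of $e_1,\dots,e_d$ is bounded by a constant times its $L_2$ norm. It is therefore $(2,q,c/\sqrt q)$-hypercontractive, and this property tensorizes. By H\"older's inequality, \eqref{eq:hyper} also gives $\|v\|\le C\|v\|_{L_1(\mu)}$.

\emph{A tail bound} \citep[Theorem 4, applied to a single function]{adamczak}. Let $k\ge2$. Let $V_1,\dots,V_m$ be i.i.d.\ with $\E V_1^2\le s_1^2$ and $(\E|V_1|^q)^{1/q}\le s_2q^{k/2}$ for all $q\ge2$. For $x\ge1$, with probability at least $1-4e^{-x}$,
\begin{equation}\label{eq:tail}
\Big|\frac1m\sum_iV_i-\E V_1\Big|\le C\Big(s_1\sqrt{\frac xm}+s_2\frac{(x\log m)^{k/2}}m\Big).
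\end{equation}

\subsection{Proof of Lemma \ref{lem:junta}}

By scaling, take $\|v\|_\infty=1$. Let $\partial_iv$ be the sum of the terms of $v$ whose support contains $i$. We first bound $\sum_i|\partial_iv|$ by the argument of \citet{fhkl}.

Fix $x$ and a set $A$ of covariates. Resample each coordinate in $A$ from $\nu$, independently with probability $u$. The expected value of $v$ is a polynomial in $u$ of degree at most $k$, bounded by one on $[0,1]$. Its derivative at zero is $-\sum_{i\in A}\partial_iv(x)$. Markov's inequality for polynomials bounds this derivative by $2k^2$. Taking for $A$ the indices of each sign gives $\sum_i|\partial_iv(x)|\le4k^2$.

Integrate over $\mu$ and compare the $L_1$ and $L_2$ norms to get $\sum_i\|\partial_iv\|\le C$. Let $S$ index the $J$ largest summands. Every other summand is at most $C/J$, so
\[
\|v-v_S\|^2\le\sum_{i\notin S}\|\partial_iv\|^2\le C/J .
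\]
At most $(dJ+1)^k$ terms are supported in $S$. Hence $\sum_i\min(\theta_i^2,\lambda^2)\le C(J^k\lambda^2+1/J)$. For $\lambda\le1$, take $J=\lceil\lambda^{-2/(k+1)}\rceil$. For $\lambda>1$, use $|\theta|_2\le1$. \qed

\subsection{Proof of Lemma \ref{lem:lasso}}

Let $F_0$ denote $\alpha_0$ or $\gamma_0$. Put $\bar F_j=\av_jF_0$ and $\epsilon_j=\|\hat F_j-F_0\|_j$, with $\bar F_{-1}=0$ and $\epsilon_{-1}=0$.

\paragraph{Sampling error}
By the inequalities of Chebyshev and Hoeffding, a median of block means is within $C\Lambda^4(\Var/n)^{1/2}$ of its target, except with conditional probability $e^{-R/8}$. There are at most $e^{C\Lambda}$ such estimates. So all of them have this accuracy with probability at least $1-n^{-3}$. The rest of the proof is deterministic given this accuracy.

Each coordinate of \eqref{eq:scores} has variance at most $C(1+\|F_\theta\|_j^2)/g_j$. Its error is therefore at most $\lambda_j$ as long as $\|F_\theta\|_j$ is bounded by a constant.

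\paragraph{A sparse target}
The function $F_0$ is $M$-Lipschitz in the dose, and $g_{j-1}\le\sqrt{g_j}$. Thus
\begin{equation}\label{eq:increment}
\sup_{|s|\le g_j}\|F_0(s,\cdot)-\bar F_{j-1}\|_\infty\le C\sqrt{g_j},
\end{equation}
which also holds for $j=0$. Expand $F_0-\bar F_{j-1}$ in the functions $c_l(s/g_j)$. The $l$th coefficient belongs to $\cV$. By \eqref{eq:increment} and integration by parts, its supremum norm is at most $C\sqrt{g_j}/(l+1)$.

Let $\theta^*$ collect the dictionary coefficients for $l\le n$. Then $|\theta^*|_2\le C$, and Lemma \ref{lem:junta} gives
\[
\Delta_j^2:=\sum_i\min(\theta_i^{*2},\lambda_j^2)
\le C(g_j^k\lambda_j^2)^{1/(k+1)}\sum_{l\le n}(l+1)^{-2k/(k+1)}\lessapprox n^{-1/(k+1)} .
\]
The remainder $\rho=F_0-o_j-b_j'\theta^*$ consists of $\bar F_{j-1}-o_j$ and the terms with $l>n$. Hence $\|\rho\|_j\le\epsilon_{j-1}+Cn^{-1/2}$.

\paragraph{Contraction}
Both scores have mean $\E[w_j(T)b_j(F_0-F_\theta)]$, where for the second score we use $f\alpha_0=1$. The matrix $Q=M^{-2}\E[w_j(T)b_jb_j']$ has eigenvalues in $[M^{-4},1]$. So the vector that is thresholded equals
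\[
\theta^*+\xi+(I-Q)(\theta-\theta^*)+\omega,\qquad |\xi|_\infty\le\lambda_j,\quad|\omega|_2\le\|\rho\|_j ,
\]
where $\xi$ is the sampling error and $\omega=M^{-2}\E[w_jb_j\rho]$.

Soft thresholding is $1$-Lipschitz, and $|\mathcal S_{\lambda_j}(\theta^*+\xi)_i-\theta_i^*|\le\min(|\theta_i^*|,2\lambda_j)$. The next iterate therefore satisfies
\[
|\theta^{\rm new}-\theta^*|_2\le(1-M^{-4})|\theta-\theta^*|_2+\|\rho\|_j+2\Delta_j .
\]
If $\epsilon_{j-1}\le1$, induction keeps $\|F_\theta\|_j$ bounded at every step, as required above. After $R$ steps,
\[
\epsilon_j\le C\epsilon_{j-1}+\Lambda^Cn^{-1/(2k+2)} .
\]
Since $C^{j^*}$ is at most a power of $\log n$, induction on $j$ gives $\epsilon_j\lessapprox n^{-1/(2k+2)}$ at all levels. In particular $\epsilon_j\le1$. Finally,
\[
\|\av_{j^*}\hat F_{j^*}-F_0(0,\cdot)\|\le\epsilon_{j^*}+Mn^{-1/4}\lessapprox n^{-1/(2k+2)} .\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:search}}

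If $B=1$ or $k=1$, apply Lemma \ref{lem:lasso} and Cauchy--Schwarz. Otherwise, condition on Stage 1a and on the event of that lemma. Until the final sentence of the proof, constants do not depend on $C_0$.

Put $N_j=ng_j\ge n^{3/4}$. The definition of $J$ gives
\[
J^{k+1}\le nB^{(k-1)/2},\qquad J^{(k+3)/2}\le n,\qquad J^k\le n\Lambda^{-kC_0}.
\]
In particular $J\le n^{2/5}$. Either $J_j\le2g_jJ$ or $J_j=1$, so
\begin{equation}\label{eq:J}
\frac{J_j^k}{N_j}\le C\frac{J^k}n+n^{-3/4}\le1,\qquad
\frac{J_j^k}{N_jB_j^{(k-1)/2}}\le\frac CJ .
\end{equation}

\paragraph{Step 1: The pseudo-outcomes}
Direct calculation gives
\[
\E[Z_j^\gamma|X]=\av_j\{\gamma_0-f(\check\alpha_j-\alpha_0)(\check\gamma_j-\gamma_0)\},\qquad
\E[Z_j^\alpha|X]=\av_j\{\alpha_0-f(\check\alpha_j-\alpha_0)^2\}.
\]
Truncation reduces the errors pointwise. Apply Minkowski's inequality, H\"older's inequality, and Assumption \ref{as:design} with $q=4$ at each dose. For either nuisance function, Lemma \ref{lem:lasso} then yields
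\begin{equation}\label{eq:pseudo}
\|\E[Z_j|X]-\bar F_j\|_{P,2}^2\lessapprox n^{-2/(k+1)}\le1/J .
\end{equation}

Fix a level and a nuisance function, and write $Z=Z_j-Z_{j-1}$. We have $|Z|\le C/g_j$, $\E[Z^2|X]\le C/g_j$ and $|\E[Z|X]|\le C$. By \eqref{eq:increment}, $\|\bar F_j-\bar F_{j-1}\|_\infty^2\le Cg_j$. Lemma \ref{lem:junta} and \eqref{eq:pseudo} now give a set $S$ of at most $J_j$ covariates, and a vector $\theta$ on the terms supported in $S$, such that
\begin{equation}\label{eq:approx}
\E[Z|X]=b'\theta+r,\qquad \Delta:=\|r\|_{P,2}^2\lessapprox1/J .
\end{equation}

\paragraph{Step 2: The routine Fit}
Let $\theta_\cC$ be the population least squares coefficient of $Z$ on the terms in $\cC$, and let $u_\cC=\E[b(Z-b'\theta_\cC)]$. Then $|\theta_\cC|_2\le C$ and $\Pi_\cC u_\cC=0$.

There are at most $C(J_j/B_j)^k$ cells, and each candidate has $\lessapprox B_j^k$ terms. So every set that the algorithm builds has $|\cC|\lessapprox J_j^k$. Fix such a set.

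We claim that a run of $\mathrm{Fit}(\cC)$ has an event $\cE'$ of probability at least $1-e^{-\Lambda^3}$ on which
\begin{equation}\label{eq:fitnorm}
|\hat\vartheta-\theta_\cC|_2^2\lessapprox J_j^k/N_j ,
\end{equation}
and that for every fixed vector $w$ and every $1\le y\le J_j$,
\begin{equation}\label{eq:fitlin}
\Pr\Big(\cE'\cap\Big\{|\langle w,\hat\vartheta-\theta_\cC\rangle|+|\langle w,\hat u-u_\cC\rangle|>\Lambda^C|w|_2\sqrt{y/N_j}\Big\}\Big)\le e^{-y\Lambda^4/2}.
\end{equation}

To prove this, write
\[
\hat u(\vartheta_r)=u_\cC-G(\vartheta_r-\theta_\cC)+\xi_r+\zeta_r ,
\]
where $\xi_r$ is the sampling error and $\zeta_r=\E[b(b'\vartheta_r-[b'\vartheta_r])\mid\vartheta_r]$ is the truncation bias.

Whatever $\vartheta_r$ is, the variable $(b'w)(Z-[b'\vartheta_r])$ meets the conditions of \eqref{eq:tail} with $s_1\lessapprox|w|_2/\sqrt{g_j}$ and $s_2\lessapprox|w|_2/g_j$. Take $x=y\Lambda^4$ and note that $y^{k-1}\le N_j$ by \eqref{eq:J}. Except with probability $4e^{-y\Lambda^4}$,
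\begin{equation}\label{eq:xi}
|\langle w,\xi_r\rangle|\lessapprox|w|_2\big(\sqrt{y/N_j}+y^{k/2}/N_j\big)\le2|w|_2\sqrt{y/N_j}.
\end{equation}
Let $\cE'$ be the event that \eqref{eq:xi} holds with $y=1$ for all coordinate vectors and all $r\le R$. On $\cE'$ we have $|\Pi_\cC\xi_r|_2^2\lessapprox J_j^k/N_j$. If $C_0$ is large, this gives $|\Pi_\cC\xi_r|_2\le1$.

Whenever $|\vartheta_r|_2\le C$, Assumption \ref{as:design} with $q=\Lambda$ gives
\[
|\zeta_r|_2^2\le M\Lambda^{-k(\Lambda-2)}\|b'\vartheta_r\|_{P,\Lambda}^\Lambda\le M\Lambda^{2k}(C\Lambda^{-k/2})^\Lambda\le n^{-4}.
\]
The iterates obey
\[
\vartheta_{r+1}-\theta_\cC=A(\vartheta_r-\theta_\cC)+M^{-1}\Pi_\cC(\xi_r+\zeta_r),\qquad A=\Pi_\cC(I-G/M)\Pi_\cC,
\]
with $\|A\|\le1-M^{-2}$. By induction they stay bounded on $\cE'$, and \eqref{eq:fitnorm} follows.

Unrolling the recursion shows more. On $\cE'$, each of $\hat\vartheta-\theta_\cC$ and $\hat u-u_\cC$ equals $\sum_{r\le R}A_r\xi_r$ plus a vector of norm at most $1/n$, for nonrandom matrices $A_r$ of bounded norm. Applying \eqref{eq:xi} to each vector $A_r'w$ proves \eqref{eq:fitlin}.

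\paragraph{Step 3: Selection}
Each color receives at most $B_j$ members of $S$ in expectation. By Chernoff's bound, no color receives more than $B_j\Lambda^2$, except with probability $ne^{-\Lambda^2}$. In each cell, the terms supported in $S$ then form a candidate $\cR^*$.

Consider one round, conditionally on the past. Write $u=u_\cC$ and
\[
e(\cR)=|\Pi_\cR u|_2^2,\qquad \hat e(\cR)=\langle\Pi_\cR\hat u^{(1)},\hat u^{(2)}\rangle .
\]
Then
\[
\hat e(\cR)-e(\cR)=\langle\Pi_\cR u,\hat u^{(1)}-u\rangle+\langle\Pi_\cR\hat u^{(1)},\hat u^{(2)}-u\rangle .
\]
Apply \eqref{eq:fitlin} with $y=B_j$ to both terms, conditioning on the first run for the second term. Apply it also with $y=1$ to each coordinate of $\hat u^{(1)}-u$. There are at most $e^{CB_j\Lambda^3}$ candidates. So with $\lambda=\Lambda^CN_j^{-1/2}$, except with probability $Ce^{-\Lambda^3}$, every candidate satisfies
\[
|\hat e(\cR)-e(\cR)|\le\lambda\sqrt{B_j}\big(2\sqrt{e(\cR)}+\lambda|\cR|^{1/2}\big)\le\tfrac12e(\cR)+\tau,
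\qquad \tau\lessapprox\frac{B_j^{(k+1)/2}}{N_j}.
\]

The chosen candidate in each cell thus has $e\ge e(\cR^*)/3-4\tau/3$. Let $\hat\cR$ be the union of the chosen candidates, and let $\Pi_S$ project on the terms supported in $S$. Summing over cells and using \eqref{eq:J},
\begin{equation}\label{eq:capture}
|\Pi_{\hat\cR}u|_2^2\ge\tfrac13|\Pi_Su|_2^2-\Lambda^C/J .
\end{equation}

Let $\cL(\cC)=\|\E[Z|X]-b'\theta_\cC\|_{P,2}^2$. By \eqref{eq:approx} and $\Pi_\cC u=0$,
\[
\cL(\cC)\le\langle u,\theta-\theta_\cC\rangle+\sqrt{\cL(\cC)\Delta}
\le|\Pi_Su|_2\sqrt M\big(\sqrt{\cL(\cC)}+\sqrt\Delta\big)+\sqrt{\cL(\cC)\Delta}.
\]
If $\cL(\cC)\ge4\Delta$, this gives $|\Pi_Su|_2^2\ge\cL(\cC)/(9M)$. In all cases, therefore, $|\Pi_Su|_2^2\ge(\cL(\cC)-4\Delta)/(9M)$.

Adding $\Pi_{\hat\cR}u/M$ to $\theta_\cC$ lowers the loss by at least $|\Pi_{\hat\cR}u|_2^2/M$. Together with \eqref{eq:capture},
\[
\cL(\cC\cup\hat\cR)\le\Big(1-\frac1{27M^2}\Big)\cL(\cC)+\frac{\Lambda^C}J .
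\]
Since $\cL(\emptyset)\le C$, the set $\cC_j$ obtained after $R$ rounds has $\cL(\cC_j)\lessapprox1/J$.

\paragraph{Step 4: The interaction of the two errors}
Condition on all selected sets. Let $\bar\alpha$ and $\bar\gamma$ be the sums $\sum_jb'\theta_{\cC_j}$ for the two nuisance functions. The conditional means of $Z_j-Z_{j-1}$ telescope. Step 3, \eqref{eq:pseudo} and the bound $\|\bar F_{j^*}-F_0(0,\cdot)\|_\infty\le Mn^{-1/4}$ therefore give
\[
\|\bar\alpha-\alpha_*\|^2+\|\bar\gamma-\gamma_*\|^2\lessapprox1/J .
\]
By \eqref{eq:fitnorm} and \eqref{eq:J},
\[
\|\hat\alpha-\alpha_*\|^2+\|\hat\gamma-\gamma_*\|^2\lessapprox1/J+J^k/n .
\]
For large $C_0$ this proves the first assertion.

For the second, decompose
\[
\langle\hat\alpha-\alpha_*,\hat\gamma-\gamma_*\rangle_f
=\langle\bar\alpha-\alpha_*,\bar\gamma-\gamma_*\rangle_f
+\langle\bar\alpha-\alpha_*,\hat\gamma-\bar\gamma\rangle_f
+\langle\hat\alpha-\bar\alpha,\hat\gamma-\gamma_*\rangle_f .
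\]
The matrix of the form $\langle\cdot,\cdot\rangle_f$ has norm at most $M^2$. The final runs of Fit for the two nuisance functions are independent. So \eqref{eq:fitlin} with $y=1$ applies to the last two terms at each level, conditionally on $\hat\gamma$ for the last one. The total is
\[
\lessapprox\frac1J+n^{-3/8}\Big(\frac1J+\frac{J^k}n\Big)^{1/2}\le\frac CJ .
\]
The last inequality uses $J\le n^{3/4}$ and $J^{k+2}\le n^{7/4}$. The latter follows from $J\le n^{2/5}$ when $k=2$, and from $J\le n^{1/k}$ when $k\ge3$. The exceptional probabilities sum to less than $n^{-2}$. Finally, with $C_0$ now fixed, $1/J\lessapprox\delta_B$. \qed

\section{Justification of rates}\label{app:rates}

\subsection{Proof of Theorem \ref{thm:order}}

\paragraph{The alternatives}
Let $P_0=P[\mu,0]$, for which $\beta=0$. Let $\delta$ be the larger of the last two terms in the theorem. Put $J=\lceil1/\delta\rceil\le2\sqrt p$ and $\eta=c_0J^{-(k+1)/2}$, where $c_0$ is a small constant. Then
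\begin{equation}\label{eq:eta}
n\eta^2\min(B,J)^{(k-1)/2}\le c_0^2 .
\end{equation}
Draw a uniform set $S$ of $J$ covariates and independent fair signs $\sigma_A$, and put
\[
v=\eta\sum_{A\subseteq S,\,|A|=k}\sigma_A\chi_A .
\]

We bound $v$ by the Kahane--Salem--Zygmund argument. It is multilinear in the $J$ bounded variables $e_1(x_i)$, so its supremum is at most its maximum over the $2^J$ vertices of a box. At each vertex it is sub-Gaussian with variance proxy at most $C\eta^2J^k=Cc_0^2/J$. For small $c_0$, a union bound gives $\|v\|_\infty\le1/2$ with probability at least $3/4$.

On that event, $P_v=P[\mu,v]$ belongs to $\cP$ by \eqref{eq:example} and \eqref{eq:hyper}. Its parameter is $\beta_1=\eta^2\binom Jk/2\ge c\delta$. Moreover $dP_v/dP_0=1+\ell_v$, where $\ell_v=v(X)\omega$, with $\omega=Y$ for $|T|\le1$ and $\omega=1$ otherwise. Hence $\E_0\ell_v=0$ and $\E_0[\ell_v\ell_{\tilde v}]=\langle v,\tilde v\rangle:=\int v\tilde v\,d\mu$.

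\paragraph{The queries}
Condition on the random seed of the procedure. Use the rule that answers $\E_0\phi$ whenever this is admissible, and answers the true mean otherwise. Under $P_0$ this fixes a list of at most $L$ queries and a statistic $U$.

The functions $\chi_A\omega$ are centered and orthonormal under $P_0$. For a fixed query, the inequalities of Bessel and Hoeffding show that
\[
|\E_0[\ell_v\phi]|\le\{\Var_0(\phi)\log L/(2n)\}^{1/2},
\]
except with prior probability $2\exp\{-\log L/(4n\eta^2)\}\le2L^{-1/(4c_0^2)}$. When $\|v\|_\infty\le1/2$ we also have $\Var_v\phi\ge\Var_0\phi/2$.

For small $c_0$ there is thus a set $\mathcal G$ of prior probability at least $1/2$ on which $\|v\|_\infty\le1/2$ and all the null answers are admissible. For $v\in\mathcal G$ the procedure reports the same statistic $U$.

\paragraph{The statistic}
Let $\tilde v$ be an independent draw with covariate set $\tilde S$, and let $r=|S\cap\tilde S|$. Since $\E\binom rl\le(J^2/p)^l/l!\le4^l/l!$, we have $\E e^r\le C$. Also $r\le J$.

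Given the two sets, $\langle v,\tilde v\rangle$ is $\eta^2$ times a sum of $\binom rk$ independent signs. Khintchine's inequality and \eqref{eq:eta} give, for $1\le l\le B$,
\[
\big(\E|\langle v,\tilde v\rangle|^l\big)^{1/l}\le C\eta^2\sqrt l\,\min(l,J)^{k/2}\le Cc_0^2\,l/n .
\]

Let $\bar\E$ denote expectation under the mixture of $P_v^n$ over the prior conditioned on $\mathcal G$. Expand
\[
\prod_i(1+\ell_v(W_i))=\sum_I\prod_{i\in I}\ell_v(W_i).
\]
Under $P_0^n$, terms with different $I$ are orthogonal, and those with $|I|>B$ are orthogonal to $U$. By Cauchy--Schwarz,
\[
(\bar\E U-\E_0U)^2\le\Var_0(U)\cdot4\sum_{l=1}^B\binom nl\E|\langle v,\tilde v\rangle|^l
\le\Var_0(U)\cdot4\sum_{l\ge1}(eCc_0^2)^l\le\Var_0(U).
\]
It follows that $\beta_1^2\le2\bar\E(U-\beta_1)^2+4\E_0U^2$. The conditioned prior is at most twice the prior restricted to $\{\|v\|_\infty\le1/2\}$, and the latter does not depend on the seed. Averaging over the seed shows that the risk is at least $\beta_1/\sqrt8\ge c\delta$.

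\paragraph{The smoothing term}
Take $h=n^{-1/(2a+1)}$ and a smooth function $\Psi$ supported in $[-1,1]$ with $\Psi(0)=1$. Use the single alternative with density $1+\ell$ relative to $P_0$, where $\ell=c_0h^a\Psi(T/h)Y$. It belongs to $\cP$ and has $\beta=c_0h^a$ and $\E_0\ell^2\le Cc_0^2/n$. All null answers are admissible by Cauchy--Schwarz. The preceding calculation applies with $\E_0\ell^2$ in place of $\langle v,\tilde v\rangle$. \qed

\subsection{Proof of Theorem \ref{thm:design}}

We use two further published facts. First, suppose a law has density $e^{-V}$ on a convex set, with $\nabla^2V\succeq I/2$. Then every $1$-Lipschitz function $F$ satisfies
\begin{equation}\label{eq:lc}
\Pr(|F-\E F|>t)\le2e^{-t^2/4}
\end{equation}
\citep{bl}. Second, for independent random vectors $y_l\in\mathbb R^D$ \citep{tropp},
\begin{equation}\label{eq:matrix}
\E\Big\|\sum_ly_ly_l'\Big\|\le C\Big\|\sum_l\E y_ly_l'\Big\|+C\log(2D)\,\E\max_l|y_l|_2^2 .
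\end{equation}

The plan is to shrink the covariate law by different amounts in several random directions. Two hypotheses place the confounder in different subsets of these directions. They have different values of $\beta$ but nearly the same law of the data.

\paragraph{Step 1: Random covariate laws}
Put $J=\lceil n^{(1+\kappa)/k}\rceil\le p$ and $D=\binom Jk\asymp n^{1+\kappa}$. Define
\[
\varphi(x)=D^{-1/2}(\chi_A(x))_{A\subseteq\{1,\dots,J\},\,|A|=k}.
\]
Then $|\varphi|_2\le C$ and $\int\varphi\varphi'\,d\mu=I/D$. The bounded differences inequality gives
\begin{equation}\label{eq:diag}
\mu\big(\big||\varphi|_2^2-1\big|>J^{-1/4}\big)\le2e^{-c\sqrt J}.
\end{equation}

Let $\kappa'=\min\{\kappa/3,1/(4k)\}$ and fix an integer $r\ge1/\kappa'$. Choose equally spaced numbers $0<q_0<\dots<q_r\le1/2$ and put $\lambda_j=q_j/(1-q_j)$. Take them so small that $\sum_j\lambda_j$ is below a small constant depending only on \eqref{eq:hyper}. Constants in this proof may depend on $r$, except those in \eqref{eq:member}.

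For $\sigma=(\sigma_0,\dots,\sigma_r)\in(\mathbb R^D)^{r+1}$ let $z_j(x)=\sigma_j'\varphi(x)$, and define
\[
\Upsilon(z)=\exp\Big(-\frac12\sum_j\lambda_jz_j^2\Big),\qquad
N_\sigma=\int\Upsilon(z(x))\,d\mu,\qquad
\frac{dP_\sigma}{d\mu}=\frac{\Upsilon(z(x))}{N_\sigma}.
\]
Let $\cK=\{\sigma:\max_j|\sigma_j|_2^2\le2D\}$. On $\cK$, Jensen's inequality gives $1/2\le N_\sigma\le1$. By \eqref{eq:hyper} and $\Upsilon\ge1-\frac12\sum_j\lambda_jz_j^2$, we also have
\begin{equation}\label{eq:member}
dP_\sigma/d\mu\le2,\qquad \int v^2dP_\sigma\ge\|v\|^2/2\qquad(v\in\cV,\ \sigma\in\cK).
\end{equation}
Thus $P[P_\sigma,v]\in\cP$ whenever $\sigma\in\cK$ and $\|v\|_\infty\le1/2$, with $M$ independent of $\kappa$.

\paragraph{Step 2: The prior}
Let $\mathcal N$ be the standard Gaussian law of $\sigma$, and take
\[
\pi(d\sigma)\propto N_\sigma^{4n}\,\mathcal N(d\sigma).
\]
This factor will cancel the normalizing constants of $4n$ observations. We have $d\pi/d\mathcal N\le2^{4n+1}$ and $n=o(D)$. So any event of Gaussian probability $O(e^{-cD})$ has $\pi$-probability tending to zero. In particular $\pi(\cK)\to1$.

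For a Lipschitz function $F$ on $\mathbb R^{r+1}$, the map $\sigma\mapsto\int F(z(x))\,d\mu$ is $CD^{-1/2}$-Lipschitz. By \eqref{eq:diag}, its mean under $\mathcal N$ converges to the standard Gaussian expectation of $F$. By \eqref{eq:lc} and the preceding remark, the map converges to the same limit in $\pi$-probability. Taking $F=\Upsilon$ and $F=z_jz_l\Upsilon$ gives
\begin{equation}\label{eq:second}
\int z_jz_l\,dP_\sigma=(1-q_j)1\{j=l\}+o_\pi(1).
\end{equation}

The Hessian of $\Upsilon$ is bounded. So on $\cK$ we have $\nabla^2\log N_\sigma\preceq\nabla^2N_\sigma/N_\sigma\preceq CI/D$. Hence $\pi$ conditioned on $\cK$ satisfies \eqref{eq:lc}. This law is also invariant under $\sigma\mapsto-\sigma$, so odd functions have mean zero.

Apply \eqref{eq:lc} to $\int z_j\Upsilon\,d\mu$. Apply it also to the values of the multilinear function $z_j$ at the $2^J$ vertices of its box. We obtain
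\begin{equation}\label{eq:odd}
\int z_j\,dP_\sigma=O_\pi(D^{-1/2}),\qquad \pi\big(\max_j\|z_j\|_\infty\le C\sqrt J\big)\to1 .
\end{equation}

\paragraph{Step 3: Two hypotheses}
For $i=0,1$, let $j\equiv i$ mean that $0\le j\le r$ and $j$ has the parity of $i$. Put $\varepsilon=c_0J^{-1/2}$ and
\[
v_i=\varepsilon\sum_{j\equiv i}\binom rj^{1/2}\frac{z_j}{1-q_j},\qquad
s_i=\sum_{j\equiv i}\binom rj\frac1{1-q_j}.
\]
Under hypothesis $i$, draw $\sigma$ from $\pi$ and draw the data from $P[P_\sigma,v_i]$. For small $c_0$, \eqref{eq:odd} shows that this law is defined and lies in $\cP$ with probability tending to one. On the complementary event use any law in $\cP$.

Since $J=o(D)$, equations \eqref{eq:example}, \eqref{eq:second} and \eqref{eq:odd} give
\begin{equation}\label{eq:sep}
\beta=\varepsilon^2\{s_i/2+o_\pi(1)\}.
\end{equation}
Up to sign, $s_0-s_1$ is an $r$th finite difference of $1/(1-q)$, whose $r$th derivative is positive. So $s_0\ne s_1$. The same finite difference annihilates polynomials of lower degree:
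\begin{equation}\label{eq:match}
\sum_{j=0}^r(-1)^j\binom rjq_j^l=0,\qquad 0\le l<r .
\end{equation}

\paragraph{Step 4: An auxiliary regression}
Given $\sigma$, draw $X_1,\dots,X_{4n}$ independently from $P_\sigma$. Under hypothesis $i$, let $\tilde Y_l$ be $v_i(X_l)$ plus independent centered Gaussian noise of variance $(\log n)^{-2}-\varepsilon^2s_i$. The covariates have the same law under both hypotheses.

Let $\Phi$ have rows $\varphi(X_l)'$, and put $H=\Phi\Phi'-I$. By the choice of $\pi$, the joint density of $\sigma$ and the covariates relative to $\mathcal N\otimes\mu^{4n}$ is proportional to $\exp(-\frac12\sum_j\lambda_j|\Phi\sigma_j|_2^2)$. Given the covariates, the vectors $\Phi\sigma_j$ are therefore independent and exactly Gaussian. They have mean zero and covariance
\[
\Phi\Phi'(I+\lambda_j\Phi\Phi')^{-1}=(1-q_j)I+(1-q_j)^2H(I+q_jH)^{-1}.
\]
So, given the covariates, $\tilde Y$ is centered Gaussian with covariance
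\[
\Sigma_i=(\log n)^{-2}I+\varepsilon^2\sum_{j\equiv i}\binom rjH(I+q_jH)^{-1}\succeq\tfrac12(\log n)^{-2}I .
\]
When $\|H\|\le1$, a power series expansion and \eqref{eq:match} give $\|\Sigma_0-\Sigma_1\|\le C\|H\|^{r+1}$.

We next show that $\|H\|=O_P(n^{-\kappa'})$. Condition on $\sigma\in\cK$, so that the covariates are i.i.d.\ with density at most $2$. By \eqref{eq:diag}, all diagonal entries of $H$ are at most $J^{-1/4}$ in absolute value with probability tending to one.

For the off-diagonal part, split the rows at random into two sets $I$ and $I^c$. Each pair of rows is separated with probability $1/2$. So the expected norm of the off-diagonal part is at most $2\max_I\E\|\Phi_I\Phi_{I^c}'\|$. Inequality \eqref{eq:matrix} gives $\E\|\Phi_I\|^2\le C\log n$. Inequality \eqref{eq:hyper} with $q=\log n$ gives
\[
\E\max_{l\ne l'}\{\varphi(X_l)'\varphi(X_{l'})\}^2\le C(\log n)^k/D .
\]
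Now condition on $\Phi_I$ and apply \eqref{eq:matrix} to the vectors $\Phi_I\varphi(X_l)$ with $l\notin I$. This yields
\[
\E\|\Phi_I\Phi_{I^c}'\|^2\le C\frac nD\E\|\Phi_I\|^2+C\frac nD(\log n)^{k+1}\le Cn^{-\kappa}(\log n)^{k+1},
\]
which proves the claim about $H$.

The Frobenius norm of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ is thus $O_P(n^{1/2-(r+1)\kappa'}\log^2n)=o_P(1)$. By the formula for Gaussian relative entropy and Pinsker's inequality, the total variation distance between the two laws of the auxiliary sample tends to zero.

\paragraph{Step 5: Back to the treatment problem}
Apply the following rule to each auxiliary observation, under either hypothesis. Draw a sign $Y^*$ whose mean is $\tilde Y$ truncated to $[-1,1]$, and draw $T\sim\mathrm{Unif}[-2,2]$.
\begin{itemize}
\item If $|T|\le1$, keep $(X,T,Y^*)$ with probability $1/2$.
\item If $|T|>1$, keep the observation only when $Y^*=1$, and give it a new fair sign as its outcome.
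\end{itemize}
When $\|v_i\|_\infty\le1/2$, we have $\E[Y^*|X,\sigma]=v_i(X)+O(e^{-c\log^2n})$. Ignoring this error changes the law of the whole sample by $o(1)$ in total variation. Without it, each observation is kept with probability at least $3/8$, and the kept observations are i.i.d.\ from $P[P_\sigma,v_i]$. At least $n$ are kept with probability tending to one.

The laws of $n$ observations under the two hypotheses of Step 3 are therefore at total variation distance $o(1)$. By \eqref{eq:sep}, an estimator with error below $|s_0-s_1|\varepsilon^2/8$ would distinguish them. So under one hypothesis the error is at least this large with probability at least $1/2-o(1)$. Since $\varepsilon^2\asymp n^{-(1+\kappa)/k}$, the theorem follows. \qed

\subsection{Proof of Corollary \ref{cor:main}}

Every power of $\Lambda$ is $n^{o(1)}$. For part 1, the upper bound is Theorem \ref{thm:upper} with $B=\lceil n^{2/(k+3)}\rceil$. Truncation to $[-1,1]$ never increases the error, so Theorem \ref{thm:order} with $B=n$ applies to all estimators. This settles $k\le3$, where $2/(k+3)\le1/k$. For $k\ge4$, combine it with Theorem \ref{thm:design} and let $\kappa\downarrow0$.

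For part 2, the lower bound is Theorem \ref{thm:order}. For the upper bound, Stage 1a needs the means of at most $e^{C\Lambda}$ bounded functions. Admissible answers always have the accuracy used in the proof of Lemma \ref{lem:lasso}, so its conclusion holds for all such answers. The average of $\psi(W_i;\hat\alpha,\hat\gamma)$ has order one. By \eqref{eq:D} below, with $h=n^{-1/(2a+1)}$, its RMSE is $\lessapprox n^{-r_1}$. \qed

\section{Normality Proof}\label{app:normal}

\paragraph{Proof of Theorem \ref{thm:upper}}
The functions $f=1/\alpha_0$ and $f\gamma_0$ have smoothness $a$ in the dose, with bounded constants. So, uniformly in $X$,
\[
\E[K_h(T)|X]=f(0|X)+O(h^a),\qquad
\E[K_h(T)Y|X]=f(0|X)\gamma_*(X)+O(h^a),
\]
and $\E[K_h(T)^2|X]\le C/h$. In particular, $\tilde\beta$ has bias $O(h^a)$ and variance $O(1/(nh))$.

Fix $\alpha,\gamma\in\cV$ with $\|\alpha-\alpha_*\|+\|\gamma-\gamma_*\|\le1/\Lambda$, and let
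\[
\mathcal D=\psi(W;\alpha,\gamma)-\psi(W;\alpha_*,\gamma_*)
=\gamma-\gamma_*+K_h(T)\{(\alpha-\alpha_*)Y-(\alpha\gamma-\alpha_*\gamma_*)\}.
\]
Assumption \ref{as:design} with $q=4$ gives $\|\alpha\gamma-\alpha_*\gamma_*\|_{P,2}\le C/\Lambda$. Using $f(0|X)\alpha_*(X)=1$, we obtain
\begin{equation}\label{eq:D}
\big|\E\mathcal D+\langle\alpha-\alpha_*,\gamma-\gamma_*\rangle_f\big|\le\frac{Ch^a}\Lambda,\qquad
\E\mathcal D^2\le\frac C{\Lambda^2h}.
\end{equation}

For each half of the data, condition on the other half and on the event of Lemma \ref{lem:search} for its fits. By \eqref{eq:D}, the average of $\mathcal D$ has conditional root mean square at most $\Lambda^C\delta_B+C\Lambda^{-1}(h^a+(nh)^{-1/2})$. Let $\cE$ be the intersection of the two events. The triangle inequality proves the first assertion. Outside $\cE$ the truncated estimator has error at most $2$, which gives the second. \qed

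\paragraph{Proof of Theorem \ref{thm:clt}}
Theorem \ref{thm:upper} gives $\sqrt{nh}(\hat\beta_B-\tilde\beta)\to0$ in probability. Also $\sqrt{nh}(\E\tilde\beta-\beta)\to0$. The variables $\psi_i=\psi(W_i;\alpha_*,\gamma_*)$ are bounded by $C/h$ and have variance $V_n/h$. Their Lyapunov ratio is thus $O((nh)^{-1/2})$, and $\sqrt{nh/V_n}(\tilde\beta-\E\tilde\beta)\to N(0,1)$ in distribution.

Let $\tilde V=(h/n)\sum_i(\psi_i-\tilde\beta)^2$. Since $\E\psi_i^4\le Ch^{-3}$, Chebyshev's inequality gives $\tilde V-V_n\to0$ in probability. Finally, \eqref{eq:D} implies
\[
\big(\hat V^{1/2}-\tilde V^{1/2}\big)^2\le\frac hn\sum_i(\hat\psi_i-\psi_i)^2=O_P(\Lambda^{-2}).
\]
Slutsky's lemma completes the proof. \qed

\end{document}
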